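# A short proof of the dimensioning rule for a queue with state-dependent arrival rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a crowd attracts customers, the manager of an $s$-server queue must weigh the cost of rejecting them against the cost of congestion. The main theorem of Legros (2021) gives a rule for this trade-off: if the arrival rate increases with the number of customers, then the first local minimum $m$ of the average cost, as a function of the rejection threshold, is optimal among stable stationary policies. We prove this rule for $m\ge s-1$ from flow conservation and one summation by parts. The same argument covers every $m$ if the arrival rate is convex, or if holding a customer for one mean service time costs at least as much as a rejection.

The rule was stated without these restrictions, and in that form it is false. For every other choice of $s$, $m$ and the costs, we construct an increasing arrival rate that violates it. We give a corrected rule that is valid for all increasing arrival rates. We also show that, with a positive holding cost, a finite threshold is optimal for any arrival rate, and we shorten the value iteration proof for decreasing and convex rates.

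**Keywords:** Queueing; admission control; threshold policy; flow conservation; summation by parts.

## 1 Introduction

A long queue deters some customers and reassures others, so the demand for a service often depends on how many customers are present. Admitting a customer then changes future arrivals as well as current congestion. If the arrival rate grows without bound, uniformization is no longer available either.

Legros (2021) studied this problem for a queue with $s$ unit-rate servers, a holding cost $c_N$ and a rejection cost $c_R$. Let $g^n$ be the long-run average cost when customers are admitted only if fewer than $n$ are present. We call $m$ the *first local minimum* if $g^m<g^k$ for all $k<m$ and $g^{m+1}\ge g^m$. Theorem 3 of that paper, on which its dimensioning algorithm rests, is the following statement.

> **(L)** If the arrival rate is increasing and $m$ is the first local minimum, then no stable stationary policy has an average cost below $g^m$.

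The original proof uses two lemmas on relative values, the optimality equations of an auxiliary queue, and an inductive comparison of the two queues within an argument by contradiction. It is written for $m\ge s$, and the case $m<s$ is said to be analogous.

First, we give a direct proof. By flow conservation, the cost of every stable stationary policy is the mean of one function $h$, which does not depend on the policy. Above $m$, this function is at least $g^m$. On the states up to $m$, a summation by parts shows that its mean is at least $g^m$. This is the whole argument. It allows unbounded arrival rates and randomized policies, and it needs no optimality equation, auxiliary queue or induction.

Next, we show that the proof covers all values of $s$, $m$, $c_N$ and $c_R$ for which (L) is true. **Statement (L) is false as written.** It holds for all increasing arrival rates if and only if $m\ge s-1$ or $c_N\ge c_R$. Our theorem includes both cases, covers every $m$ for convex rates, and yields a corrected algorithm for all increasing rates.

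Finally, we consider other arrival rates. For $c_N>0$, the same summation by parts shows that a finite threshold is optimal whatever the arrival rate, which answers a question in the conclusion of Legros (2021). We also reprove the other structural result of that paper, its Theorem 1 on decreasing and convex rates, without case analysis.

**Structure of the paper.** Section 2 discusses earlier work, and Section 3 sets up the model and the cost formula. Section 4 contains the main theorem and the counterexamples. Section 5 treats other arrival rates, and Section 6 concludes. The appendix contains the proofs, none of which relies on a result of Legros (2021).

## 2 Literature review

Two streams of work are relevant. The first supplied the original proof, and the second supplies the ideas that we combine.

**Dynamic programming for single queues.** Legros (2021) adapted the $n$-terminating problems of Koçağa and Ward (2010) and Adusumilli and Hasenbein (2010), in which the optimality equations are solved up to a trial threshold. We know of no other argument for (L), and of no earlier correction to it. For bounded rates, the standard method is to propagate convexity through value iteration (Koole, 2007). We follow that method in Section 5.2, where only the calculation differs. Admission to a birth and death queue has also been solved by index policies (Niño-Mora, 2002).

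**Optimization over stationary distributions.** Comparing thresholds through their stationary distributions goes back to Naor (1969) and Knudsen (1972); see also Borgs et al. (2014). For a constant arrival rate, Sanders et al. (2014) take the objective to be the stationary mean of a state-dependent revenue rate and prove threshold optimality. Che and Tercieux (2023) allow state-dependent rates, count rewards at service completions, and obtain cutoff policies by optimizing over the stationary distribution. Comte and Moyal (2025) build on work on insensitive load balancing (Bonald et al., 2004). They use the fact that a balanced control multiplies the stationary measure by a product of admission probabilities, and show that a deterministic control is optimal among balanced ones on a finite state space.

Both the accounting at service completions and the product representation below are therefore known. Our contribution is to show that together they reduce (L) to a few lines and reveal when it holds.

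## 3 Model description

**The queueing model.** With $x$ customers present, arrivals occur at rate $\lambda(x)\ge0$ and services end at rate $\mu(x)=\min(x,s)$, where $s\ge1$. Each customer present costs $c_N\ge0$ per time unit, and each rejection costs $c_R>0$. The words increasing and decreasing are used in the weak sense. We write

$$w_0=1,\qquad w_{x+1}=w_x\frac{\lambda(x)}{\mu(x+1)},\qquad W_n=\sum_{x=0}^n w_x .$$

**Optimization problem.** A stationary policy admits an arrival in state $x$ with probability $p(x)$. It is stable if the queue has a stationary distribution $(q_x)$, which then satisfies

$$\lambda(x)p(x)q_x=\mu(x+1)q_{x+1},\qquad x\ge0. \tag{1}$$

Consequently,

$$q_x=a_xw_x,\quad\text{where } a_x=q_0\,p(0)\cdots p(x-1)\text{ is nonnegative and decreasing in }x. \tag{2}$$

Over the set $\Omega_S$ of stable stationary policies, we minimize the average cost

$$g^S=\sum_{x\ge0}q_x\big[c_Nx+c_R\lambda(x)(1-p(x))\big]\in[0,\infty].$$

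**A cost rate that does not depend on the policy.** Summing (1) gives $\sum_x\lambda(x)p(x)q_x=\sum_x\mu(x)q_x\le s$. Hence

$$g^S=\sum_{x\ge0}q_xh(x),\qquad\text{where}\quad h(x)=c_Nx+c_R\big(\lambda(x)-\mu(x)\big). \tag{3}$$

This series is well defined, possibly with value $+\infty$, because $h\ge-c_Rs$. The policy with threshold $n$ has $q_x=w_x/W_n$ for $x\le n$ and $q_x=0$ otherwise. Its cost is thus a running weighted mean of $h$:

$$g^n=\frac1{W_n}\sum_{x=0}^nw_xh(x). \tag{4}$$

In particular,

$$W_{n+1}\,(g^{n+1}-g^n)=w_{n+1}\,\big(h(n+1)-g^n\big). \tag{5}$$

## 4 Analysis of increasing or convex arrival rates

In Section 4.1, we state the main theorem and show that its restrictions are needed. In Section 4.2, we turn it into an algorithm.

### 4.1 Optimality of the first local minimum

By (5), the cost stops falling when $h$ reaches its own running mean. If $h$ is increasing from that state on, nothing can be gained by letting the queue grow further. Theorem 1 makes this precise.

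**Theorem 1.** *Let $m\ge0$ satisfy $g^{m+1}\ge g^m$, and assume one of the following:*

- *(a) $\lambda$ is increasing and $m\ge s-1$;*
- *(b) $\lambda$ is increasing and $c_N\ge c_R$;*
- *(c) $\lambda$ is convex.*

*Then every policy in $\Omega_S$ has $g^S\ge\min(g^0,\dots,g^m)$. In particular, if $m$ is the first local minimum, then $g^S\ge g^m$.*

Case (a) includes the range $m\ge s$ for which the original proof is written. Case (c) includes the linear arrival rates of Section 5.2 of Legros (2021), so the use of (L) there is justified. Proposition 1 shows that (L) fails for every choice of parameters outside (a) and (b).

**Proposition 1.** *Let $0\le m\le s-2$ and $0\le c_N<c_R$. There is a positive and strictly increasing arrival rate for which $m$ is the first local minimum and $g^{m+2}<g^m$.*

The original argument does not extend to this range because its auxiliary queue has a service rate of at most $\min(m+1,s)$. For $m\le s-2$, that queue has fewer servers than the real one, so its cost need not be a lower bound.

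**Numerical illustration.** Take $s=3$, $c_R=1$ and $c_N=0.1$, with $\lambda(0)=1$, $\lambda(1)=1.2$ and $\lambda(x)=2.1+0.2x$ for $x\ge2$. Table 1 shows a strict first local minimum at threshold 1. Theorem 1(a), applied with $m=4$, shows that threshold 4 is optimal. Following (L) therefore raises the cost by about 24%.

Table 1: A counterexample to (L) (only the last row is rounded)

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\lambda(n)$ | 1 | 1.2 | 2.5 | 2.7 | 2.9 | 3.1 |
| $w_n$ | 1 | 1 | 0.6 | 0.5 | 0.45 | 0.435 |
| $h(n)$ | 1 | 0.3 | 0.7 | 0 | 0.3 | 0.6 |
| $g^n$ | 1.0000 | 0.6500 | 0.6615 | 0.5548 | 0.5225 | 0.5310 |

### 4.2 Computation of an optimal threshold

To repair the rule, it is enough not to stop before $s-1$.

**Algorithm 1: Optimal threshold for an increasing arrival rate.**

1. *Scan.* Starting from $g^0=c_R\lambda(0)$, compute $g^1,g^2,\dots$ from (5). Stop at the first $m\ge s-1$ with $g^{m+1}\ge g^m$.
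2. *Selection.* Return an index $n\le m$ that minimizes $g^n$.

By Theorem 1(a), the returned threshold is optimal in $\Omega_S$. The scan always stops if $c_N>0$ or if $\lambda$ is unbounded. Indeed, $h(x)\to\infty$ in both cases, whereas an endless scan would give $h(n+1)<g^n\le g^{s-1}$ for all $n\ge s-1$, by (5).

## 5 Admission control with other arrival rates

This section is not needed for Theorem 1. Section 5.1 drops all assumptions on the shape of $\lambda$, and Section 5.2 treats decreasing and convex rates.

### 5.1 Arbitrary arrival rates

We call a policy *admissible* if its decisions, possibly randomized, depend only on the history so far, and if almost surely finitely many arrivals occur in each bounded time interval. The second condition is automatic when $\lambda$ is bounded. For a fixed initial state, the average cost is $\limsup_{T\to\infty}C(T)/T$, where $C(T)$ is the expected cost over $[0,T]$.

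**Proposition 2.** *Let $c_N>0$, let $\lambda$ be arbitrary, and set $N=\lfloor c_R(\lambda(0)+s)/c_N\rfloor$. For every initial state, the best of the thresholds $0,1,\dots,N$ minimizes the average cost among all admissible policies.*

### 5.2 Decreasing and convex arrival rates

For a decreasing arrival rate, put $\alpha(x)=\lambda(x)/(\lambda(0)+s)$ and $\beta(x)=\mu(x)/(\lambda(0)+s)$. The value iteration of Legros (2021) starts from $V_0=0$ and can be written as

$$V_{k+1}(x)=c_Nx+V_k(x)+\alpha(x)\min\big(V_k(x+1)-V_k(x),\,c_R\big)-\beta(x)\big(V_k(x)-V_k(x-1)\big), \tag{6}$$

where the last term is zero at $x=0$. Rejection is optimal in (6) when $V_k(x+1)-V_k(x)\ge c_R$. The next result is Theorem 1 of that paper, together with the convexity property obtained in its proof.

**Theorem 2.** *Let $\lambda$ be decreasing and convex. Then every $V_k$ is increasing and convex, so that whenever rejection is optimal in (6) at $x$, it is also optimal at $x+1$. Moreover, a threshold policy minimizes the average cost among all admissible policies, where an infinite threshold is allowed if $c_N=0$.*

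## 6 Conclusion

Once rejections are counted as arrivals minus services, threshold costs are running means of a single function. For increasing arrival rates, this proves that the first local minimum is optimal among stable stationary policies when $m\ge s-1$ or $c_N\ge c_R$. For all other parameters the rule can fail, and Algorithm 1 replaces it. For convex rates, no correction is needed.

The argument relies on the product form (2). Batch arrivals generally destroy that form, and finding an equally short argument for them would be a natural next step.

## A Proof of Theorem 1

*Proof.* Let $g_*=\min(g^0,\dots,g^m)$. By (3), we must show that $\sum_{x\ge0}q_x(h(x)-g_*)\ge0$.

**States $x\le m$.** By (4), $\sum_{x\le n}w_x(h(x)-g_*)=W_n(g^n-g_*)$. Since $q_x=a_xw_x$ with $a_x$ nonnegative and decreasing, summation by parts gives

$$\sum_{x=0}^m q_x\big(h(x)-g_*\big)=\sum_{n=0}^{m-1}(a_n-a_{n+1})W_n(g^n-g_*)+a_mW_m(g^m-g_*)\ \ge\ 0. \tag{7}$$

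**States $x>m$.** If $w_{m+1}=0$, these states have $q_x=0$. Otherwise, (5) gives $h(m+1)\ge g^m\ge g_*$, and it is enough to check that $h$ is increasing on $x\ge m+1$. Under (a), this holds because $\mu$ is constant there. Under (b), it holds because $c_Nx-c_R\mu(x)$ is increasing. Under (c), it holds because $h$ is convex and $h(m+1)\ge g^m\ge\min_{k\le m}h(k)$. □

## B Proof of Proposition 1

*Proof.* Let $\theta=1-c_N/c_R>0$ and take $\lambda(x)=1+\theta x/2+b\,\mathbb 1_{x>m}$, with $b>0$ to be chosen. This rate is positive and strictly increasing, and

$$h(x)=c_R\big(1-\theta x/2+b\,\mathbb 1_{x>m}\big)\qquad\text{for }x\le s.$$

As $h$ is strictly decreasing on $\{0,\dots,m\}$, its running means satisfy $g^0>\dots>g^m\ge h(m)$. None of these numbers depends on $b$, so we may set $b=\theta/2+(g^m-h(m))/c_R$. Since $m+2\le s$, we obtain $h(m+1)=g^m$ and $h(m+2)=g^m-c_R\theta/2$. Equation (5) then gives $g^{m+1}=g^m$ and $g^{m+2}<g^m$. □

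## C Proof of Proposition 2

*Proof.* Let $g_*=\min(g^0,\dots,g^N)$. The corresponding threshold policy has average cost $g_*$ from every initial state, since it visits finitely many states and can reach 0 from each of them. For $x>N$, we have

$$h(x)\ge c_Nx-c_Rs>c_R\lambda(0)=g^0\ge g_*. \tag{8}$$

Consider an admissible policy with finite average cost. Let $X_t$ be the number of customers at time $t$, and let $q_x(T)$ be the expected fraction of $[0,T]$ spent in state $x$. Since $c_N\int_0^TE(X_t)\,dt\le C(T)$, there is a sequence $T_i\to\infty$ along which $E(X_{T_i})$ is bounded. Passing to a subsequence, we may assume that $q_x(T_i)$ has a limit $q_x$ for each $x\le N$.

The expected numbers of arrivals and of service completions in state $x$ during $[0,T]$ are $T\lambda(x)q_x(T)$ and $T\mu(x)q_x(T)$. The number of rejections equals the number of arrivals, minus the number of service completions, minus $X_T-X_0$. Together with (8), this gives

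$$\frac{C(T_i)+c_RE(X_{T_i}-X_0)}{T_i}-g_*=\sum_{x\ge0}q_x(T_i)\big(h(x)-g_*\big)\ \ge\ \sum_{x=0}^Nq_x(T_i)\big(h(x)-g_*\big). \tag{9}$$

On every path, the jumps from $x+1$ to $x$ outnumber the arrivals in state $x$ by at most one. Taking expectations, dividing by $T_i$ and passing to the limit, we get $\mu(x+1)q_{x+1}\le\lambda(x)q_x$ for $x<N$. Thus (1) holds for $x<N$ with suitable $p(x)\in[0,1]$, and so (2) holds for $x\le N$. Inequality (7) used no other property of $(q_x)$ and no assumption on $\lambda$ or $m$, so it applies with $m=N$. Letting $i\to\infty$ in (9) yields $\limsup_{T\to\infty}C(T)/T\ge g_*$. □

## D Proof of Theorem 2

*Proof.* Write $Df(x)=f(x+1)-f(x)$. Expanding both sides verifies the product rule

$$D^2(fv)(x)=f(x+2)\,Dv(x+1)-f(x)\,Dv(x)+v(x+1)\,D^2f(x). \tag{10}$$

Suppose that $V_k$ is increasing and convex, as $V_0$ is. Let $u(x)=\min(DV_k(x),c_R)$, and let $v(x)=DV_k(x-1)$ with $v(0)=0$. Both functions are nonnegative and increasing, and $Du(x)\le D^2V_k(x)=Dv(x+1)$. Since $\alpha$ is convex and $\beta$ is concave, (10) gives

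$$D^2(\alpha u)(x)\ge-\alpha(x)\,D^2V_k(x),\qquad D^2(\beta v)(x)\le\beta(x+2)\,D^2V_k(x).$$

Equation (6) reads $V_{k+1}(x)=c_Nx+V_k(x)+\alpha(x)u(x)-\beta(x)v(x)$. As $\lambda$ is decreasing, $\alpha(x)+\beta(y)\le1$ for all $x$ and $y$. Therefore

$$D^2V_{k+1}(x)\ge\big(1-\alpha(x)-\beta(x+2)\big)\,D^2V_k(x)\ge0.$$

Moreover, $u(0)\le DV_k(0)=v(1)$ gives

$$DV_{k+1}(0)\ge\big(1-\alpha(0)-\beta(1)\big)\,DV_k(0)\ge0.$$

So $V_{k+1}$ is convex and increasing, which completes the induction. By convexity, $DV_k(x)\ge c_R$ implies $DV_k(x+1)\ge c_R$.

The average cost statement follows from Proposition 2 if $c_N>0$. If $c_N=0$, admitting every customer costs nothing, and this policy is admissible because $\lambda$ is bounded. □
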